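# On the Total Variation of the Hessian of the Lasry–Lions Envelope

Claude

*Autonomous unpublished manuscript*

We ask how much curvature the Lasry–Lions double envelope can create. For a continuous function on the plane whose Hessian is a finite measure, the envelope at most doubles the total variation of the Hessian, measured in the trace norm. The factor 2 is optimal for every choice of parameters and persists as they tend to zero. In that limit the excess is bounded by the singular part of the Hessian, with optimal coefficients. The same factor gives a sharp BV estimate for the planar Hamilton–Jacobi equation with Hamiltonian $\frac12\|\cdot\|^2$. No finite factor exists in higher dimensions. More generally, for $n\ge2$ and $1\le p<\infty$, the envelope is bounded with respect to the $L^p$ norm of the Hessian exactly when $p>n/2$ or $(n,p)=(2,1)$.

*Mathematics Subject Classification:* 49J52, 26B30, 46E35, 35F21

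## 1. Introduction

In this paper we estimate integrals of the Hessian of the Lasry–Lions double envelope. For $\lambda,\mu>0$ write
$$f_\lambda(x)=\inf_y\Big\{f(y)+\frac{\|x-y\|^2}{2\lambda}\Big\},\qquad f^\mu(x)=\sup_y\Big\{f(y)-\frac{\|x-y\|^2}{2\mu}\Big\},\qquad f_{\lambda|\mu}=(f_{\lambda+\mu})^\mu .$$
This construction gives a $C^{1,1}$ approximation of $f$ (see [11], [3]). Eberhard, Sivakumaran and Wenczel [8, Theorem 6.3] followed individual subhessians through it. A subhessian $Q$ of $f$ at $(x,q)$ reappears as $Q(I+\lambda Q)^{-1}$ at $x+\lambda q$, once $\lambda+\mu$ is below a threshold depending on $(x,q,Q)$.

The envelope also has Hessians with eigenvalues $1/\lambda$ or $-1/\mu$. These escape to infinity as the parameters vanish, but they contribute to integrals. This suggests a question: *is the total curvature of $f_{\lambda|\mu}$ controlled by that of $f$, independently of the parameters?* For mollification the answer follows from Jensen's inequality, which is not available here.

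On the line the answer is classical. The derivative of $f_\lambda$ solves Burgers' equation, so its total variation does not increase [10]. For hyperbolic systems in several space variables such estimates are exceptional [14]. Para-concavity gives a local BV bound for $\nabla f_\lambda$ in every dimension, and this underlies the compactness estimates of [2], but that bound degenerates as $\lambda\downarrow0$. Luiro [12] studied convergence of the first derivatives of infimal convolutions of Sobolev functions. The regularity results of [9] and [7] for convex envelopes concern Hölder and Lipschitz bounds on the gradient. We know of no earlier bound, uniform in the parameters, for the total variation of the Hessian of these envelopes in dimension greater than one.

Let $V(f)$ be the total mass of the distributional Hessian in the trace norm. This is the Hessian–Schatten variation of [1], defined on Demengel's functions of bounded Hessian [6]. For continuous $f$ on the plane with $V(f)<\infty$ we prove
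$$V(f_{\lambda|\mu})\le 2\,V(f)\qquad\text{and}\qquad V(f_\lambda)\le 2\,V(f).$$
The constant is optimal for every choice of parameters. In dimension $n\geq 3$ neither inequality holds with any finite constant. The best constants in dimensions $1,2,3,\dots$ are therefore $1,2,\infty,\dots$

The loss in the plane does not disappear with the parameters. Let $V_s^+$ and $V_s^-$ be the masses of the positive and negative parts of the singular Hessian. If $\lambda+\mu\to0$ and $\lambda/(\lambda+\mu)\to\theta$, then
$$\limsup V(f_{\lambda|\mu})\le V(f)+2\theta\,V_s^+(f)+2(1-\theta)\,V_s^-(f).$$
For $0<\theta<1$ neither coefficient can be lowered. In Section 7 we settle the corresponding boundedness question in $L^p$. In the bounded cases we also prove strong convergence of the Hessians, assuming for $p>1$ that $\lambda$ and $\mu$ stay comparable.

The planar proof has two ingredients. One is a change of variables, combined with the fact that the trace and determinant of a Hessian integrate to zero. The other is a bound for the area on which $f$ differs from its proximal hull. That bound is a planar counterpart of F. Riesz's rising sun lemma [15], and we obtain it by cutting triangles along hyperbolas. Contact sets of paraboloids are also estimated in the theory of elliptic supersolutions (see [13]), where a differential inequality takes the place of our integrability assumption.

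## 2. Preliminaries

In this section we fix notation. For a symmetric matrix $Q$, let $\operatorname{tr}^+Q$ and $\operatorname{tr}^-Q$ be the sums of the positive and of the negative parts of its eigenvalues. Both are nonnegative sublinear functions of $Q$. The trace norm is $|Q|=\operatorname{tr}^+Q+\operatorname{tr}^-Q$, the operator norm is $\|Q\|$, and the least eigenvalue is $\kappa(Q)$.

**Definition 2.1.** Let $f:\mathbb R^n\to\mathbb R$ be continuous, with distributional Hessian a Radon measure $D^2f=Q\,d\nu$, where $\nu\geq0$. For Borel $U$ put
$$V^\pm(f;U)=\int_U\operatorname{tr}^\pm Q\,d\nu,\qquad V(f;U)=V^+(f;U)+V^-(f;U).$$
We omit $U$ when $U=\mathbb R^n$, and write $f\in BH(\mathbb R^n)$ when $V(f)<\infty$. The density of the absolutely continuous part of $D^2f$ is $\nabla^2f$. The contributions of the singular part to $V^\pm(f)$ are $V_s^\pm(f)$.

For open $U$, the functional $V(\cdot\,;U)$ is lower semicontinuous under locally uniform convergence. If $f\in BH(\mathbb R^n)$ has compact support, then $\Delta f$ has integral zero, so $V^+(f)=V^-(f)=\frac12V(f)$. The next lemma is standard (compare [6], [1]), and a proof is given in the appendix.

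**Lemma 2.2.** *Let $f\in BH(\mathbb R^2)$.*

1. *If $f$ has compact support then $\sup|f|\le V(f)/2\pi$.*
2. *There are an affine function $\ell$ and compactly supported $f_j\in BH(\mathbb R^2)$ with $f_j\to f-\ell$ uniformly and $V(f-f_j)\to0$. In particular $V^\pm(f)=\frac12V(f)$.*

## 3. Some Basic Properties of the Envelope

Throughout we write
$$\tau=\lambda+\mu,\qquad\theta=\lambda/\tau,\qquad f_{\lambda|0}=f_\lambda .$$
Every function that we regularise is proper and lower semicontinuous, with infinite prox-threshold. The proximal hull is
$$h_\tau f=\big(f+\tfrac1{2\tau}\|\cdot\|^2\big)^{**}-\tfrac1{2\tau}\|\cdot\|^2 .$$
For $\lambda,\mu>0$ we have (see [16] and [8, (22)])
$$f_\tau\le f_{\lambda|\mu}=(h_\tau f)_\lambda\le f_\lambda\le f,\qquad -\mu^{-1}I\le\nabla^2f_{\lambda|\mu}\le\lambda^{-1}I. \tag{1}$$

The following facts come directly from the definitions.

* **(a)** The envelope preserves order and commutes with adding constants, so it is nonexpansive in the uniform norm. It acts termwise on sums $f_1(x_1)+f_2(x_2)$.
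* **(b)** For $a>0$ we have $(af)_{\lambda|\mu}=a\,f_{a\lambda|a\mu}$.
* **(c)** We have $(f+\langle q,\cdot\rangle)_{\lambda|\mu}(x)=f_{\lambda|\mu}(x-\lambda q)+\langle q,x\rangle-\frac\lambda2\|q\|^2$.
* **(d)** Among functions satisfying $|f(x)-f(y)|\le B(1+\|x-y\|)$, the value $f_{\lambda|\mu}(x)$ depends only on the restriction of $f$ to the ball of radius $C_B(\tau+\sqrt\tau)$ about $x$.

For (d), note that both convolutions preserve the stated bound, and that the bound confines their optimal points. If $f$ is uniformly continuous, (1) shows that $f_{\lambda|\mu}\to f$ uniformly as $\tau\downarrow0$, and that $f_{\lambda|\mu}\to f_\lambda$ uniformly as $\mu\downarrow0$.

**Lemma 3.1.** *Let $f\in C_c^\infty(\mathbb R^n)$, $g=h_1f$, $S=\nabla^2g$, $N=\{g<f\}$ and $C=\{g=f\}$.*

1. *The function $g$ is $C^{1,1}$ with compact support, and $S\ge-I$. Moreover $S=\nabla^2f$ a.e. on $C$ and $\kappa(S)=-1$ a.e. on $N$.*
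2. *Let $0<\theta<1$ and $u=f_{\theta|1-\theta}=g_\theta$. Then $T=I+\theta\nabla g$ is a bi-Lipschitz homeomorphism of $\mathbb R^n$, and $\nabla^2u\circ T=S(I+\theta S)^{-1}$ a.e.*

*Proof.* Put $\varphi=f+\frac12\|\cdot\|^2$ and $\hat\varphi=\varphi^{**}$. Since $\varphi$ is superlinear, each $x$ is a convex combination $\sum t_ix_i$ of points of $C$ on whose convex hull $\hat\varphi$ is affine. Hence, as in [9],
$$\hat\varphi(x+h)+\hat\varphi(x-h)-2\hat\varphi(x)\le\sum t_i\big(\varphi(x_i+h)+\varphi(x_i-h)-2\varphi(x_i)\big)\le K\|h\|^2 .$$
So the convex function $\hat\varphi$ is $C^{1,1}$. For $x$ far from the support of $f$ we have $f\ge-\frac12\|\cdot-x\|^2$, whence $g(x)=0$.

On $C$ the function $f-g$ is minimal, so $\nabla f=\nabla g$ there, and the derivatives of these maps agree a.e. on $C$. Each point of $N$ is interior to a segment on which $\hat\varphi$ is affine. This proves Part 1.

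The map $T$ is Lipschitz and strongly monotone. The infimum defining $g_\theta(Ty)$ is attained exactly at $y$, so $\nabla u\circ T=\nabla g$. Differentiating gives Part 2. □

## 4. The Area Removed by the Proximal Hull

In this section $n=2$, and we bound the area of $N$. With $\varphi$ and $\hat\varphi$ as above, a *face* is a fibre of the map $\nabla\hat\varphi$. Faces are compact, convex and pairwise disjoint. On a face $F$ the function $\hat\varphi$ equals an affine function $\ell_F\le\varphi$, and the extreme points of $F$ lie in $C$. We treat two-dimensional faces by means of triangles.

**Lemma 4.1.** *Let $K$ be a nondegenerate closed triangle. Suppose $\psi$ is $C^2$ near $K$, nonnegative on $K$ and zero at its vertices. Then $\int_K\kappa(\nabla^2\psi)\le0$.*

*Proof.* Call the vertices $v_0,v_1,v_2$. For $i=0,1$ put $r_i=\|x-v_i\|$ and $e_i=(x-v_i)/r_i$. Let $\alpha_i$ be the angle between $x-v_i$ and $v_{1-i}-v_i$, and put $\sigma=\alpha_0+\alpha_1$.

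The level curve of $r_0-r_1$ through $v_2$ is either a line or a branch of a hyperbola with foci $v_0,v_1$. It crosses the side $[v_0,v_1]$ at an interior point. Let $\gamma:[0,L]\to\mathbb R^2$ be its arc from that point to $v_2$, parametrised by length. The tangent bisects the angle $\pi-\sigma$ between $e_0$ and $e_1$, so along $\gamma$
$$e_0+e_1=2\sin(\sigma/2)\,\gamma',\qquad r_0\alpha_0'=r_1\alpha_1'=\cos(\sigma/2)>0. \tag{2}$$
Both angles increase. Therefore $\gamma$ stays in $K$ and divides it into the two fans $K_i=\bigcup_s[v_i,\gamma(s)]$.

Use polar coordinates about $v_i$ and integrate by parts along the rays. Since $\psi(v_i)=0$,
$$\int_{K_i}\langle\nabla^2\psi\,e_i,e_i\rangle=\int_0^L\big(r_i\langle\nabla\psi(\gamma),e_i\rangle-\psi(\gamma)\big)\,\alpha_i'\,ds .$$
Adding these identities and using (2) gives
$$\int_K\kappa(\nabla^2\psi)\le\int_0^L\big(\sin\sigma\,(\psi\circ\gamma)'-\psi(\gamma)\,\sigma'\big)\,ds=-\int_0^L\psi(\gamma)(1+\cos\sigma)\,\sigma'\,ds\le0 .$$
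The boundary terms vanish because $\sigma(0)=0$ and $\psi(\gamma(L))=0$. □

One-dimensional faces require a disintegration of area along segments, which we defer to the appendix.

**Lemma 4.2.** *The union $W_1$ of the one-dimensional faces is a bounded Borel set, and $\int_{W_1}\kappa(\nabla^2\varphi)\le0$.*

**Proposition 4.3.** *For $f\in C_c^\infty(\mathbb R^2)$ and $N=\{h_1f<f\}$,*
$$\operatorname{meas}N\le-\int_N\kappa(\nabla^2f)\le\int_N\operatorname{tr}^-\nabla^2f .$$

*Proof.* There are at most countably many two-dimensional faces. Up to a null set, such a face $F$ is an increasing union of convex polygons whose vertices are extreme points of $F$. Triangulate these polygons without new vertices and apply Lemma 4.1 to $\varphi-\ell_F$. This gives $\int_F\kappa(\nabla^2\varphi)\le0$.

Let $W$ be the union of all faces of positive dimension. It is bounded, since $\hat\varphi=\frac12\|\cdot\|^2$ outside a ball. By the previous paragraph and Lemma 4.2, $\int_W\kappa(\nabla^2\varphi)\le0$. Now $N\subseteq W$, and $\nabla^2\varphi\ge0$ on $C$. Hence $\int_N(1+\kappa(\nabla^2f))=\int_N\kappa(\nabla^2\varphi)\le0$. □

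## 5. The Total Variation of the Hessian of the Envelope

We now prove the main estimate. For $k\ge0$ put
$$E_k^\pm(f)=V_s^\pm(f)+\int_{\{|\nabla^2f|>k\}}\operatorname{tr}^\pm\nabla^2f .$$

**Theorem 5.1.** *Let $f\in BH(\mathbb R^2)$, $\lambda>0$ and $\mu\ge0$. The following hold:*

1. *For every $k\ge0$,*
$$V(f_{\lambda|\mu})\le(1+k\tau)V(f)+2\theta E_k^+(f)+2(1-\theta)E_k^-(f).$$
2. *$V(f_{\lambda|\mu})\le2V(f)$.*
3. *If $\tau\to0$ and $\lambda/\tau\to\theta\in[0,1]$, then*
$$V(f)\le\liminf V(f_{\lambda|\mu})\le\limsup V(f_{\lambda|\mu})\le V(f)+2\theta V_s^+(f)+2(1-\theta)V_s^-(f).$$

*Proof. Part 1.* Suppose first that $f\in C_c^\infty$, $\tau=1$ and $0<\theta<1$. Use the notation of Lemma 3.1, and let $-1\le a\le b$ be the eigenvalues of $S$. Changing variables by $T$,
$$V(u)=\int\big(|a|(1+\theta b)+|b|(1+\theta a)\big)=\int\big(|a|+|b|+2\theta(a^+b^+-a^-b^-)\big).$$
Since $g$ has compact support, $\int(a+b)=0$ and $\int ab=0$. Also $ab=a^+b^++a^-b^--a^-b^+$. It follows that
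$$\tfrac12V(u)=\int J,\qquad J=a^-+b^-+\theta a^-(b^+-2b^-).$$

Write $P=\operatorname{tr}^+\nabla^2f$ and $M=\operatorname{tr}^-\nabla^2f$. Almost everywhere on $C$,
$$J\le M+\theta a^-P,\qquad a^-\le\min\{1,M\}. \tag{3}$$
Almost everywhere on $N$ we have $a=-1$ and $b^-\le1$, so
$$J=1+\theta b+(1-\theta)b^-\le2+\theta\Delta g .$$
The functions $\Delta g$ and $\Delta f$ agree a.e. on $C$ and both have integral zero. Thus $\int_N\Delta g=\int_N(P-M)$, and Proposition 4.3 gives
$$\int_NJ\le\int_N\big(M+(1-\theta)M+\theta P\big). \tag{4}$$

Let $w=1$ on $N$ and $w=a^-$ on $C$. Then $0\le w\le1$. By (3) and Proposition 4.3, $\int w\le\int M=\frac12V(f)$. Adding (3) and (4) yields
$$V(u)\le V(f)+2\int w\,\big(\theta P+(1-\theta)M\big).$$
Now use $wP\le(P-k)^++kw$, and the same bound for $M$. After rescaling by (b) we obtain, for all $\lambda,\mu>0$ and $f\in C_c^\infty$,
$$V(f_{\lambda|\mu})\le(1+k\tau)V(f)+2\theta\int(P-k)^++2(1-\theta)\int(M-k)^+. \tag{5}$$

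For general $f$, property (c) lets us assume $\ell=0$ in Lemma 2.2. Mollify the functions $f_j$ of that lemma to get $\tilde f_j\in C_c^\infty$ converging uniformly to $f$. Then $V(\tilde f_j)\le V(f)+V(f-f_j)$. Split $D^2f_j$ into $1_{\{|\nabla^2f|\le k\}}\nabla^2f\,dx$ and a remainder. The mollification of the first part has trace norm at most $k$, so sublinearity gives
$$\int(\operatorname{tr}^\pm\nabla^2\tilde f_j-k)^+\le E_k^\pm(f)+V(f-f_j).$$
Apply (5) to $\tilde f_j$, and pass to the limit using (a) and lower semicontinuity. Letting $\mu\downarrow0$ gives the case $\mu=0$.

*Part 2.* Take $k=0$ and note that $E_0^\pm(f)=\frac12V(f)$.

*Part 3.* The first inequality is lower semicontinuity. For the last, let $\tau\to0$ in Part 1 and then let $k\to\infty$. □

The next result holds in every dimension. It shows that the failure for $n\ge3$, proved in Section 7, comes from passing to the proximal hull.

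**Proposition 5.2.** *Let $n\ge2$. Suppose $f\in BH(\mathbb R^n)$ has compact support and $f+\frac1{2\lambda}\|\cdot\|^2$ is convex. Then $V(f_\lambda)\le nV(f)$, and the constant $n$ is attained.*

*Proof.* By (b) we may take $\lambda=1$. By mollification and lower semicontinuity it suffices to bound $V(u)$ for $u=f_\theta$, with $f$ smooth and $\theta<1$. Here $g=f$ in Lemma 3.1. Let $s_i$ be the eigenvalues of $S$ and put $d_i=1+\theta s_i>0$. Then
$$\theta\operatorname{tr}^+\nabla^2u\circ T=\sum_i(1-d_i^{-1})^+\le n\Big(1-\prod_i\min\{1,d_i^{-1}\}\Big).$$
Multiply by $\det DT=\prod d_i$ and integrate. Since $T$ is the identity outside a ball, $\int(\prod d_i-1)=0$. Hence
$$\theta V^+(u)\le n\int\Big(1-\prod_i\min\{d_i,1\}\Big)\le n\theta V^-(f).$$

For equality take $f(x)=-\frac12\big((1-\|x\|)^+\big)^2$. In the unit ball $B$ its radial eigenvalue is $-1$ and the others are positive, and there is no singular part. So $V^-(f)=\operatorname{meas}B$. Also $f_1=\frac12\min\{0,\|x\|^2-1\}$, so $V^+(f_1)=n\operatorname{meas}B$. □

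**Corollary 5.3.** *Let $f\in BH(\mathbb R^2)$, and let $u(t,\cdot)=f_t$ be the Hopf–Lax solution of $u_t+\frac12\|\nabla u\|^2=0$ with datum $f$. Then $V(u(t,\cdot))\le2V(f)$ for all $t>0$. For each $t$, equality holds for some non-affine $f$.*

*Proof.* Combine Theorem 5.1 with the example in Proposition 5.2. □

## 6. Optimality of the Constants

In this section $n=2$ and $0<\theta<1$ is fixed, with $\lambda=\theta\tau$ and $\mu=(1-\theta)\tau$. We show that rows of very small conical pits can make the envelope oscillate along a crease. The cone $d\,(1-\|x-a\|/\rho)^+$ has variation $4\pi d$, whatever its radius $\rho$.

**Lemma 6.1.** *Let $c\ne0$. If $c>0$ put $X=\{0\}$ and $H=(-c\lambda,c\lambda)$. If $c<0$ put $X=\{\pm c\tau\}$ and $H=(c\mu,-c\mu)$. Let $\varepsilon>0$, $d=\varepsilon^2/8\tau$ and $0<\rho<\min\{\varepsilon/4,|c|\tau\}$, and define*
$$f(x)=c|x_1|-d\sum_{a\in X\times\varepsilon\mathbb Z}\big(1-\|x-a\|/\rho\big)^+ .$$
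*Then for every $s$,*
$$V\big(f_{\lambda|\mu};H\times(s,s+\varepsilon)\big)=\begin{cases}2|c|\varepsilon\,(1+2\theta)&\text{if }c>0,\\[2pt]2|c|\varepsilon\,(1+2(1-\theta))&\text{if }c<0.\end{cases}$$

*Proof.* Let $z(s)=c|s|$, and let $z_X$ equal $z$ on $X$ and $+\infty$ elsewhere. Let $\iota$ be $0$ on $\varepsilon\mathbb Z$ and $+\infty$ elsewhere. The function $\omega=h_\tau\iota$ is $\varepsilon$-periodic and equals $s(\varepsilon-s)/2\tau$ on $[0,\varepsilon]$. Thus $\omega\le d$ and $\omega\le\frac\varepsilon{2\tau}\operatorname{dist}(\cdot,\varepsilon\mathbb Z)$. The cones have disjoint supports and $d/\rho\ge\varepsilon/2\tau$, so
$$z(x_1)+\omega(x_2)-d\le f(x)\le z_X(x_1)+\iota(x_2)-d .$$

Direct calculation shows that $z$ and $z_X$ have the same envelope on $H$. It is $s^2/2\lambda$ if $c>0$, and $-c^2\tau/2-s^2/2\mu$ if $c<0$. By (1), both $\omega$ and $\iota$ have envelope $\omega_\lambda$. So (a) gives
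$$f_{\lambda|\mu}(x)=z_{\lambda|\mu}(x_1)+\omega_\lambda(x_2)-d\qquad\text{on }H\times\mathbb R .$$

The first term has variation $2|c|$ on $H$. The function $\omega_\lambda''$ equals $1/\lambda$ on a fraction $\theta$ of each period and $-1/\mu$ on the rest. Hence $|\omega_\lambda''|$ has mean $2/\tau$. The Hessian is diagonal, so the variation in question is $\varepsilon\,(2|c|+2\operatorname{meas}H/\tau)$. □

A *crease* of $g$ is a bounded, relatively open segment near which $g$ is an affine function plus $c|x_1|$. Here $c\ne0$, and orthonormal coordinates are chosen so that the segment lies in $\{x_1=0\}$. For a finite disjoint union $\Sigma$ of creases put
$$\Lambda(g,\Sigma)=2\theta V^+(g;\Sigma)+2(1-\theta)V^-(g;\Sigma).$$

**Lemma 6.2.** *Let $g\in BH(\mathbb R^2)$ have compact support, let $\Sigma$ be as above, and let $\delta>0$. There are $\tau<\delta$ and a finite sum $\eta$ of downward cones, supported within distance $\delta$ of $\Sigma$, such that $V(\eta)<\delta$, the radii of the cones sum to less than $\delta$, and*
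$$V\big((g+\eta)_{\lambda|\mu}\big)>V(g)+\Lambda(g,\Sigma)-\delta .$$

*Proof.* Choose compact subsegments of the creases carrying all but $\delta/12$ of $V(g;\Sigma)$. Enclose them in the interiors of thin, disjoint closed rectangles with axes in $\Sigma$, on each of which $g$ is affine plus $c|x_1|$. Choose an open set $U$, at positive distance from the rectangles, with
$$V(g;U)>V(g)-V(g;\Sigma)-\delta/4 .$$
By lower semicontinuity, $V(g_{\lambda|\mu};U)$ exceeds the same number for all small $\tau$.

Fix such a $\tau<\delta$. Take it so small that the widths of the intervals $H$, the shifts in (c) and the radius in (d) are all much smaller than the distances from the subsegments to the boundaries of their rectangles, and from the rectangles to $U$. The constant in (d) is uniform over perturbations bounded by $1$.

In each rectangle take those cones of Lemma 6.1 whose supports it contains, and let $\eta$ be their total contribution. There are $O(1/\varepsilon)$ cones, so $V(\eta)=O(\varepsilon/\tau)$. Choose $\varepsilon$ small, and then $\rho$ small, to obtain $d\le1$ and the required bounds on $\eta$.

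By (d), the envelope on $U$ is unchanged. By (c), (d) and Lemma 6.1, the shifted strips along the subsegments together carry variation at least $V(g;\Sigma)+\Lambda(g,\Sigma)-\delta/4-o(1)$ as $\varepsilon\downarrow0$. These strips do not meet $U$. Adding the two contributions completes the proof. □

**Theorem 6.3.** *Let $0<\theta<1$. The following hold:*

1. *For each $\delta>0$ there is a nonzero, compactly supported $f\in BH(\mathbb R^2)$ with*
$$\limsup_{\tau\downarrow0}V(f_{\theta\tau|(1-\theta)\tau})\ge(2-\delta)V(f).$$
2. *For no fixed $\lambda,\mu>0$ can the constant $2$ in Theorem 5.1 be lowered.*
3. *Neither of the coefficients $2\theta$ and $2(1-\theta)$ in Part 3 of Theorem 5.1 can be lowered.*

*Proof.* Fix $g_0$ and $\Sigma_0$ as in Lemma 6.2, and let $\delta'>0$. Apply that lemma repeatedly with tolerances $\delta_j\downarrow0$. At step $j$ it produces $\tau_j$ and $\eta_j$, and we set
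$$g_j=g_{j-1}+\eta_j,\qquad\Sigma_j=\Sigma_{j-1}\setminus\operatorname{supp}\eta_j .$$
Each step lowers $V(g_j)+\Lambda(g_j,\Sigma_j)$ by at most a fixed multiple of $\delta_j$. So if $\sum\delta_j$ is small enough, then $\sum V(\eta_j)<\delta'$ and
$$V\big((g_j)_{\theta\tau_j|(1-\theta)\tau_j}\big)>V(g_0)+\Lambda(g_0,\Sigma_0)-\delta'\qquad\text{for all }j. \tag{6}$$

By (a) and lower semicontinuity, each inequality (6) survives sufficiently small uniform perturbations of $g_j$. By Lemma 2.2, $\sup|\eta_i|<\delta_i$. We may therefore choose the later tolerances so that every inequality (6) holds with $f=g_0+\sum\eta_i$ in place of $g_j$. Thus $V(f-g_0)<\delta'$ and
$$\limsup_{\tau\downarrow0}V(f_{\theta\tau|(1-\theta)\tau})\ge V(g_0)+\Lambda(g_0,\Sigma_0)-\delta'.$$

For Part 1, take $g_0$ nonzero, compactly supported and piecewise affine, with $\Sigma_0$ the union of its open edges. Then $\Lambda(g_0,\Sigma_0)=V(g_0)$. Part 2 follows from Part 1 and (b).

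For Part 3, take $g_0=\pm\chi(x)|x_1|$ with $\chi\in C_c^\infty$ and $0\le\chi\le1$. The singular Hessian then has only one sign. Choose $\chi$ equal to $1$ near a segment of $\{x_1=0\}$ that carries nearly all the singular mass, and let $\delta'\downarrow0$. □

## 7. The Hessian of the Envelope in $L^p$

In this section $n\ge2$. Let $G_t$ be the set of points $y$ at which $f$ is differentiable and
$$|f(z)-f(y)-\langle\nabla f(y),z-y\rangle|\le\tfrac t2\|z-y\|^2\qquad\text{for all }z. \tag{7}$$
Put $\Theta(y)=\inf\{t\mid y\in G_t\}$. This is a two-sided version of the quantity $\bar r(f,x,p)$ of [8]. The following estimate goes back to Calderón and Zygmund [5], and we recall the argument.

**Lemma 7.1.** *Let $f$ be continuous with distributional Hessian in $L^p$. If $n/2<p<\infty$ then $\|\Theta\|_p\le C_{n,p}\|\nabla^2f\|_p$. If $(n,p)=(2,1)$ then $\operatorname{meas}\{\Theta>t\}\le C\|\nabla^2f\|_1/t$.*

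*Proof.* Choose $s\in(n/2,p)$ in the first case and $s=1$ in the second, so that $W^{2,s}$ embeds in $L^\infty$ on balls. Let $A(y)^s$ be the maximal function of $|\nabla^2f|^s$ at $y$. The Poincaré and Sobolev inequalities give affine functions $\ell_r$ with $|f-\ell_r|\le Cr^2A(y)$ on $B_r(y)$. Hence $\|\nabla\ell_{2r}-\nabla\ell_r\|\le CrA(y)$. Summing over dyadic radii gives $\Theta\le CA$, and the Hardy–Littlewood theorem applies. □

In these cases every $G_t$ is nonempty, so $f$ has infinite prox-threshold.

**Lemma 7.2.** *Let $f$ be as in either case of Lemma 7.1, and let $t>0$. There is a $t$-Lipschitz map $F_t:\mathbb R^n\to\mathbb R^n$ with the following property. If $\lambda,\mu>0$ and $t\tau\le\frac12$, then $T=I+\lambda F_t$ is a bi-Lipschitz homeomorphism, and $u=f_{\lambda|\mu}$ satisfies*
$$\nabla^2u\circ T=\nabla^2f\,(I+\lambda\nabla^2f)^{-1},\qquad\|\nabla^2f\|\le t\qquad\text{a.e. on }G_t .$$
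*Moreover $\operatorname{meas}(\mathbb R^n\setminus T(G_t))\le(3/2)^n\operatorname{meas}\{\Theta>t\}$.*

*Proof.* Let $x,y\in G_t$ have midpoint $m$. By (7), the lower paraboloid at $x$ lies below the upper paraboloid at $y$, and vice versa. Evaluate the first comparison at $m+v$ and the second at $m-v$, and add:
$$2\langle\nabla f(x)-\nabla f(y),v\rangle\le t\big(2\|v\|^2+\tfrac12\|x-y\|^2\big).$$
Taking $\|v\|=\frac12\|x-y\|$ shows that $\nabla f$ is $t$-Lipschitz on $G_t$. Let $F_t$ be a Kirszbraun extension. Then $DF_t=\nabla^2f$ a.e. on $G_t$. The assertions about $T$ and the measure bound follow from $\lambda t\le\frac12$.

We claim that $\nabla u(Ty)=\nabla f(y)$ for $y\in G_t$ (compare [8, Theorem 6.3]). By translation and (c), assume that $y$, $f(y)$ and $\nabla f(y)$ are zero. Then $h_\tau f\ge-\|\cdot\|^2/2\tau$, with equality at $0$. By (1),
$$-\|x\|^2/2\mu\le u(x)\le\|x\|^2/2\lambda ,$$
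which proves the claim. The Lipschitz maps $\nabla u\circ T$ and $F_t$ thus agree on $G_t$, so their derivatives agree a.e. there. □

**Theorem 7.3.** *Let $n\ge2$ and $1\le p<\infty$. For $\lambda,\mu>0$ put $\beta=\tau/\min\{\lambda,\mu\}$.*

1. *Suppose $p>n/2$, and $f$ is continuous with distributional Hessian in $L^p$. Then*
$$\|\nabla^2f_{\lambda|\mu}\|_p\le C_{n,p}\,\beta\,\|\nabla^2f\|_p ,$$
*and $\nabla^2f_{\lambda|\mu}\to\nabla^2f$ in $L^p$ as $\tau\to0$ with $\beta$ bounded.*
2. *Suppose $(n,p)=(2,1)$, and $f$ is continuous with distributional Hessian in $L^1$. Then $\|\nabla^2f_{\lambda|\mu}\|_1\le2\|\nabla^2f\|_1$, and $\nabla^2f_{\lambda|\mu}\to\nabla^2f$ in $L^1$ as $\tau\to0$, with no restriction on $\beta$.*
3. *In all other cases there are $f_k\in C_c^\infty$ with $\|\nabla^2f_k\|_p\to0$ such that $\inf_kV((f_k)_{\lambda|\mu})>0$ for every $\lambda>0$ and $\mu\ge0$. When $\mu>0$ we also have $\inf_k\|\nabla^2(f_k)_{\lambda|\mu}\|_p>0$.*

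*Proof. Part 1.* Put $u=f_{\lambda|\mu}$. For every $t>0$,
$$\operatorname{meas}\{\|\nabla^2u\|>2\beta t\}\le(3/2)^n\operatorname{meas}\{\Theta>t\}. \tag{8}$$
Indeed, if $t\tau\le\frac12$ then Lemma 7.2 gives $\|\nabla^2u\|\le2t$ a.e. on $T(G_t)$. If $t\tau>\frac12$ then the left side vanishes by (1). Integrating (8) and using Lemma 7.1 proves the estimate. Inequality (8) also shows that the functions $|\nabla^2u|^p$ are uniformly integrable when $\beta$ is bounded.

Fix $t$ and let $\tau\to0$. Then $T$ tends to the identity locally uniformly, with uniform bi-Lipschitz bounds. By density of $C_c$, composition with $T^{-1}$ tends to the identity strongly on $L^p$. So Lemma 7.2 gives
$$1_{T(G_t)}\nabla^2u\to1_{G_t}\nabla^2f\qquad\text{in }L^p. \tag{9}$$
For large $t$, the complements of $T(G_t)$ and $G_t$ have small measure, uniformly in small $\tau$. Uniform integrability now gives the convergence.

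*Part 2.* The estimate is Theorem 5.1, which also gives $V(u)\to V(f)$. The proof of (9) remains valid. Subtracting,
$$\int_{\mathbb R^2\setminus T(G_t)}|\nabla^2u|\to\int_{\mathbb R^2\setminus G_t}|\nabla^2f| .$$
By Lemma 7.1 the right side tends to zero as $t\to\infty$.

*Part 3.* Here $n\ge3$ and $p\le n/2$. Take a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put
$$f_k(x)=-\chi\big(k^{-1}\log(1/\|x\|)\big),\qquad f_k(0)=-1 .$$
Its Hessian is supported in $\{e^{-2k}\le\|x\|\le e^{-k}\}$, where it is $O(k^{-1}\|x\|^{-2})$. Hence
$$\|\nabla^2f_k\|_p^p\le Ck^{1-p}e^{-k(n-2p)}\to0 .$$

By (d), the envelopes $u_k$ are supported in one fixed ball. By (1), $u_k\le\min\{0,\|x\|^2/2\lambda-1\}$. The identity $2n\int u_k=\int\|x\|^2\Delta u_k$ therefore bounds $V(u_k)$ away from zero. When $\mu>0$, Hölder's inequality does the same for $\|\nabla^2u_k\|_p$. □

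## 8. Appendix

This appendix contains the two proofs deferred earlier.

*Proof of Lemma 2.2.* For $f\in C_c^\infty(\mathbb R^2)$, integration along rays from $x$ gives
$$2\pi f(x)=\int\langle\nabla^2f(y)e,e\rangle\,dy,\qquad e=\frac{y-x}{\|y-x\|}.$$
Part 1 follows by mollification.

For Part 2, let $A_j=\{j<\|x\|<2j\}$. Two applications of Poincaré's inequality give an affine function $\ell_j$ with
$$\int_{A_j}\big(j^{-2}|f-\ell_j|+j^{-1}\|\nabla(f-\ell_j)\|\big)\le C\,V(f;A_j).$$
Let $\chi$ be smooth, equal to $1$ on $B_1$ and supported in $B_2$. Put $f_j=\chi(\cdot/j)(f-\ell_j)$. Then
$$V(f-f_j)\le C\,V(f;\{\|x\|\ge j\})\to0 .$$
By Part 1 the sequence $f_j$ is uniformly Cauchy. Its limit has the same Hessian as $f$, and so differs from $f$ by an affine function. □

The parametrisation in the next proof is the one used for transport rays in Monge's problem (see [4]).

*Proof of Lemma 4.2.* The map sending $x$ to its face is compact-valued and upper semicontinuous, hence Borel. All families of faces and endpoint functions below are therefore Borel. Also $W_1$ is bounded, because $\hat\varphi$ is strictly convex outside a ball.

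After possibly exchanging the coordinates, each one-dimensional face is a graph over an interval of the first axis, and this interval contains one with rational endpoints. Splitting into countably many disjoint families, we may assume that all the faces under consideration are graphs over intervals containing $[c-r,c+r]$, for fixed $c$ and $r>0$.

Label each face by its height $t$ above $c$, and let $E$ be the set of labels. The face with label $t$ is
$$F_t=\{\Psi(s,t)\mid s_-(t)\le s\le s_+(t)\},\qquad\Psi(s,t)=\big(s,\ t+(s-c)m(t)\big).$$
Since the faces are disjoint, $|m(t)-m(t')|\le|t-t'|/r$. Extend $m$ to a Lipschitz function on $\mathbb R$. Then $\Psi$ is locally Lipschitz, so a null set of labels covers a null area. By Lusin's theorem and a further countable splitting, we may assume that $E$ is compact and that $s_\pm$ are continuous on $E$.

Let $t$ be a non-isolated point of $E$ at which $m$ is differentiable, and let $s_-(t)<s<s_+(t)$. For nearby $t'\in E$, both $F_t$ and $F_{t'}$ extend over $c$ and $s$, and they do not cross. Hence
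$$1+(s-c)m'(t)\ge0 .$$
The absolute Jacobian of $\Psi$ is thus an affine function of $s$ along almost every face.

Put $\psi_t(s)=(\varphi-\ell_{F_t})(\Psi(s,t))$. This function is nonnegative on $\mathbb R$ and vanishes at $s_\pm(t)$, so its derivative vanishes there too. Moreover $\kappa(\nabla^2\varphi)\circ\Psi\le\psi_t''/(1+m(t)^2)$. The area formula gives
$$\int_{\bigcup_{t\in E}F_t}\kappa(\nabla^2\varphi)\le\int_E\frac1{1+m(t)^2}\int_{s_-(t)}^{s_+(t)}\psi_t''(s)\big(1+(s-c)m'(t)\big)\,ds\,dt .$$
Two integrations by parts show that the inner integral is zero. Summing over the families completes the proof. □
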